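\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\set}{\mathcal}
\newcommand{\eqdef}{\triangleq}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Db}{\mathsf{D}_{\mathrm{b}}}
\newcommand{\hb}{\mathsf{h}}
\DeclareMathOperator{\Ent}{H}

\begin{document}

\title{The Size of a Random Independent Set in a Bipartite Graph:\\ Sharp Entropy-Based Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sason asked whether entropy bounds on the number of independent sets in bipartite graphs yield bounds on
the size of a random independent set. We give such bounds with optimal constants, for fixed fugacity and
large degree. The least average size of an independent set in a $d$-regular bipartite graph is a
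fraction $\frac14-\frac{c+o(1)}{d}$ of the vertices, where $c=1/(6\log_2\frac43)=0.4015\ldots$. More
generally, as $d\to\infty$, the normalized pairs (logarithm of the number, average size) fill a triangle.
One side of the triangle strengthens the large-degree form of Kahn's bound. This inequality extends to
irregular bipartite graphs, in terms of any fractional matching with small weights. For $d$-regular
bipartite graphs on $n\gg d^2$ vertices, we also find all limit laws of the size on the scale $n/d$, and
its largest entropy, which is $\log(cn/d)+o(1)$.
\end{abstract}

\section{Introduction}

Entropy arguments count the independent sets of a regular bipartite graph with great precision. They have
said less about what a typical independent set looks like. Earlier work concerns the following three
quantities.
\begin{enumerate}
\item {\em The number of independent sets}: Kahn \cite{Kahn01} used Shearer's lemma to prove the tight
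upper bound for regular bipartite graphs. Zhao \cite{Zhao10} removed the bipartiteness assumption, and
Sah, Sawhney, Stoner and Zhao \cite{SSSZ19} removed the regularity assumption. Sason
\cite{Sason21,SasonISIT} obtained their bound by entropy for bipartite graphs with one regular side.

\item {\em Their average size}: Davies, Jenssen, Perkins and Roberts \cite{DJPR17} showed that $K_{d,d}$
maximizes the expected fraction of occupied vertices among $d$-regular graphs. Lower bounds are known for
regular graphs \cite{CutlerR}, for triangle-free graphs \cite{DJPR18}, and in terms of the degree sequence
\cite{DSST26}. These are of order at most $(\log d)/d$ on $d$-regular graphs. In the bipartite case the
fraction is close to $\frac14$, by entropy arguments \cite{EngbersG12,Galvin12}.

\item {\em The entropy of their size}: Johnson, Kontoyiannis and Madiman \cite{JKM13} bounded the entropy
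of the size of a random independent set in a claw-free graph. For such graphs on $n$ vertices it is at
most $\frac12\log n+O(1)$.
\end{enumerate}

Motivated by \cite{JKM13}, Sason \cite[Section~III-C]{SasonISIT} asked whether the entropy bounds on the
first quantity can be turned into bounds on the size of a random independent set. We show that they can,
and we determine how far such bounds can go when the degree is large. The extremal graphs are not unions
of complete bipartite graphs. They are built from nearly complete bipartite blocks, and they lie at a
first-order phase transition.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:results} states the results.
Section~\ref{sec:count} proves a counting bound for irregular graphs, which is used in
Section~\ref{sec:size} to prove the lower bound on the expected size. Section~\ref{sec:extremal}
constructs the extremal graphs and treats the distribution of the size.

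\section{Preliminaries and Notation}
\label{sec:prelim}

Graphs are finite and simple. The sides of a bipartite graph are $\set{L}$ (left) and $\set{R}$ (right).
We write $\set{N}(v)$ for the neighborhood of a vertex $v$, $d_v$ for its degree, and $\alpha(G)$ for the
independence number. Logarithms are natural unless a base is shown. The binary entropy and the binary
relative entropy are $\hb(\cdot)$ and $\Db(\cdot\|\cdot)$.

The {\em hard-core model} on $G$ with fugacity $\lambda>0$ selects an independent set $I$ with probability
$\lambda^{|I|}/Z_G(\lambda)$. Let $M_G(\lambda)\eqdef\Ex|I|$. For $\lambda=1$, these quantities are the
number of independent sets and their average size. Throughout,
\begin{equation}
p\eqdef\frac{\lambda}{1+\lambda},\qquad t\eqdef\log(1+\lambda),\qquad
\gamma\eqdef\frac{1+p}{2p^2}\,\log\frac1{1-p^2}.
\end{equation}
Thus $1-p=e^{-t}$ and $\gamma>\frac12$. For $\lambda=1$, we have $\gamma=3\log\frac43$. By the
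nonnegativity of relative entropy, every random independent set $J$ of $G$ satisfies
\begin{equation}
\label{eq:gibbs}
\Ent(J)+\Ex|J|\,\log\mu\le\log Z_G(\mu),\qquad \mu>0.
\end{equation}

A {\em fractional matching} assigns weights $x_e\ge0$ to the edges so that
$x_v\eqdef\sum_{e\ni v}x_e\le1$ at each vertex. If $G$ has $n$ vertices, we put
\begin{equation}
A\eqdef n-\sum_e x_e,\qquad S\eqdef\sum_e x_e^2,\qquad
\Phi\eqdef\log Z_G(\lambda)-tA,\qquad \Delta\eqdef pA-M_G(\lambda).
\end{equation}
Hence $\Phi$ and $\Delta$ compare $G$ with $A$ isolated vertices. Every vertex set $U$ satisfies
\begin{equation}
\label{eq:super}
|U|=\sum_{v\in U}(1-x_v)+\sum_e x_e\,|e\cap U|\le A+\sum_{e\subseteq U}x_e.
\end{equation}
If $G$ is bipartite and $x$ has maximum total weight, then $A=\alpha(G)$ by K\H{o}nig's theorem, and so
$\Phi\ge0$. For a $d$-regular bipartite graph with $N$ vertices on each side, we always take $x_e=1/d$.
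Then $A=N$ and $S=N/d$.

\section{Number and Size of Independent Sets}
\label{sec:results}

\subsection{Background}

\begin{theorem}[Kahn 2001, Galvin and Tetali 2004, \cite{Kahn01,GalvinT04}]
\label{th:kahn}
A $d$-regular bipartite graph with $N$ vertices on each side satisfies
$Z_G(\lambda)\le\bigl(2(1+\lambda)^d-1\bigr)^{N/d}$.
\end{theorem}

\begin{theorem}[Davies et al. 2017, \cite{DJPR17}]
\label{th:djpr}
Under the same assumptions, $M_G(\lambda)\le\frac Nd\,M_{K_{d,d}}(\lambda)$.
\end{theorem}

For fixed $\lambda$, these theorems give $0\le\Phi\le S\log2$ and $\Delta\ge-e^{-\Omega(d)}N$. A lower
bound on the size is an upper bound on $\Delta$. Galvin's estimates for the number of independent sets of
each size \cite[Lemma~1.3]{Galvin12}, which come from Theorem~\ref{th:kahn}, give $\Delta=O(N/\sqrt d)$.
We know of no published determination of the largest value of $\Delta$.

\subsection{Contribution}

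The first result extends the bound $\Phi\le S\log 2$ to all fractional matchings.

\begin{theorem}
\label{th:count}
For every bipartite graph, every fractional matching and every $\lambda>0$,
\begin{equation}
\log Z_G(\lambda)\le A\log(1+\lambda)+S\log2.
\end{equation}
\end{theorem}

The main inequality shows that a deficit in the expected size is paid for out of the same budget
$S\log2$.

\begin{theorem}
\label{th:main}
For $\lambda>0$ and $0<\varepsilon<\frac12$ there is $d_0$ with the following property. If $G$ is bipartite
and $x$ is a fractional matching whose weights are at most $1/d_0$, then
\begin{equation}
\label{eq:main}
\Delta\ge-\varepsilon S,\qquad \Phi+(\gamma-\varepsilon)\,\Delta\le(\log2+\varepsilon)\,S.
\end{equation}
In particular, if such an $x$ has maximum total weight among all fractional matchings, then
\begin{equation}
\label{eq:lower}
M_G(\lambda)\ge p\,\alpha(G)-\frac{\log2+\varepsilon}{\gamma-\varepsilon}\sum_e x_e^2.
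\end{equation}
One value of $d_0$ serves for all $\lambda$ in a given compact subset of $(0,\infty)$.
\end{theorem}

For example, suppose that all right degrees are at least $d_0$, and that $d_u\le d_v$ on every edge with
$u\in\set{L}$ and $v\in\set{R}$. Then \eqref{eq:lower} applies to $x_{uv}=1/d_v$, with
$\alpha(G)=|\set{L}|$ and $S=\sum_{v\in\set{R}}1/d_v$.

Both constants in \eqref{eq:main} are optimal. In fact, no further asymptotic relation between $\Phi$ and
$\Delta$ holds, even for regular graphs.

\begin{theorem}
\label{th:triangle}
Fix $\lambda>0$. As $d\to\infty$, the set of pairs $(\Phi/S,\Delta/S)$ of all $d$-regular bipartite graphs
converges in the Hausdorff distance to the triangle
\begin{equation}
\bigl\{(y,z):\ y\ge0,\ z\ge0,\ y+\gamma z\le\log2\bigr\}.
\end{equation}
\end{theorem}

The graph $K_{d,d}$ gives the vertex $(\log2,0)$. The vertex $(0,\gamma^{-1}\log2)$ gives the following.

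\begin{corollary}
As $d\to\infty$, the infimum over $d$-regular bipartite graphs of the average size of an independent set,
divided by the number of vertices, is
\begin{equation}
\frac14-\frac{1+o(1)}{6d\,\log_2(4/3)}.
\end{equation}
\end{corollary}

The last result describes the whole distribution of the size. Call a sequence $(G_d)$ {\em large} if $G_d$
is a $d$-regular bipartite graph with $N=N(d)$ vertices on each side, and $N/d^2\to\infty$. Put
\begin{equation}
\omega\eqdef\frac{\log2}{\gamma}\cdot\frac Nd.
\end{equation}
For a large sequence, $\omega$ exceeds the binomial scale $\sqrt N$ by an unbounded factor.

\begin{theorem}
\label{th:laws}
Fix $\lambda>0$, and let $d\to\infty$.
\begin{enumerate}
\item The limit laws of $(pN-|I|)/\omega$ along large sequences are exactly the probability measures on
$[0,1]$.
\item Every large sequence satisfies $\Ent(|I|)\le\log\omega+o(1)$. There are large sequences with
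$\Ent(|I|)=\log\omega+o(1)$, including one for which this is $(1-o(1))\log N$.
\end{enumerate}
\end{theorem}

Thus the bound $\frac12\log n+O(1)$ for claw-free graphs fails for regular bipartite graphs, where the
entropy can be asymptotic to the trivial bound $\log n$.

\section{Counting with a Fractional Matching}
\label{sec:count}

We apply the chain rule for relative entropy in a well-chosen order. Both the use of an order and the
relative-entropy form of Shearer's lemma go back to Madiman and Tetali \cite{MadimanT10}. A comparison of
mixed norms plays a role similar to that of Lemma~\ref{lem:avg} in \cite{SSSZ20}. For $a>0$ and
$s,y\ge0$, define
\begin{equation}
\phi_a^s(y)\eqdef\frac1a\log\bigl(1+e^{-s}(e^{ay}-1)\bigr).
\end{equation}
This function is increasing and convex in $y$, and $\phi_a^0$ is the identity.

\begin{lemma}
\label{lem:order}
Let $G$ be bipartite, and fix a linear order on $\set{L}$. Let $w_{uv}>0$ be edge weights with
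$\sum_v w_{uv}\le1$ for each $u\in\set{L}$. For $v\in\set{R}$ with neighbors $u_1<\dots<u_k$, put
$a_i=1/w_{u_iv}$ and $y_v=\phi_{a_1}^t\circ\dots\circ\phi_{a_k}^t(t)$, where $y_v=t$ if $k=0$. Then
\begin{equation}
\log Z_G(\lambda)\le t|\set{L}|+\sum_{v\in\set{R}}y_v.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $X$ be the indicator vector of $I\cap\set{L}$, and let $\mathsf{Q}$ be the i.i.d. Bernoulli$(p)$ law on
$\{0,1\}^{\set{L}}$. Summing out the right vertices gives
\begin{equation}
\Pr[X=\xi]=\frac{\mathsf{Q}(\xi)}{Z_G(\lambda)}\,
\exp\Bigl(t|\set{L}|+t\,\bigl|\{v\in\set{R}:\xi_{\set{N}(v)}=0\}\bigr|\Bigr).
\end{equation}
Take logarithms and expectations, and apply the chain rule. This yields
\begin{equation}
\label{eq:chain}
\log Z_G(\lambda)-t|\set{L}|=t\sum_{v\in\set{R}}\Pr[X_{\set{N}(v)}=0]-\sum_{u\in\set{L}}D_u
\le\sum_{v\in\set{R}}\Bigl(t\Pr[X_{\set{N}(v)}=0]-\sum_{u\in\set{N}(v)}w_{uv}D_u\Bigr),
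\end{equation}
where $D_u\eqdef\Ex\,\Db\bigl(\Pr[X_u=0\,|\,X_{<u}]\,\big\|\,1-p\bigr)\ge0$.

Fix $v$. Let $r_i$ be the probability that $X_{u_i}=0$, given that $X_{u_1}=\dots=X_{u_{i-1}}=0$. The
conditioning event is determined by $X_{<u_i}$. Since $\Db$ is nonnegative and convex,
$D_{u_i}\ge r_1\cdots r_{i-1}\,\Db(r_i\|1-p)$. The term of $v$ in \eqref{eq:chain} is therefore at most
\begin{equation}
t\,r_1\cdots r_k-\sum_{i=1}^k r_1\cdots r_{i-1}\,\frac{\Db(r_i\|1-p)}{a_i}.
\end{equation}
Finally, $\max_r\{ry-a^{-1}\Db(r\|1-p)\}=a^{-1}\log\bigl(p+(1-p)e^{ay}\bigr)=\phi_a^t(y)$. Maximizing over
$r_k,r_{k-1},\dots,r_1$ in turn gives $y_v$.
\end{IEEEproof}

\begin{lemma}
\label{lem:avg}
Let $a_1\ge\dots\ge a_k>0$, $s_i\ge0$, $\theta_i>0$ and $\sum_i\theta_i\le1$. Then, for $y>0$,
\begin{equation}
\phi_{a_1}^{\theta_1s_1}\circ\dots\circ\phi_{a_k}^{\theta_ks_k}(y)
\le\sum_i\theta_i\,\phi_{a_i}^{s_i}(y)+\Bigl(1-\sum_i\theta_i\Bigr)y.
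\end{equation}
\end{lemma}

\begin{IEEEproof}
By appending a map with $s_{k+1}=0$, we may assume that $\sum_i\theta_i=1$. Let
$f_a(y)\eqdef(1-e^{-ay})/a$. Differentiation gives
\begin{equation}
\partial_s\phi_a^s(y)=-f_a\bigl(\phi_a^s(y)\bigr),\qquad
\partial_y\phi_a^s(y)=f_a\bigl(\phi_a^s(y)\bigr)/f_a(y).
\end{equation}
Let $a\ge b$. The ratio $\rho\eqdef f_b/f_a$ is nondecreasing, since
$(\log\rho)'(z)=\frac{b}{e^{bz}-1}-\frac{a}{e^{az}-1}\ge0$. For $\theta\in[0,1]$, put
$z(\theta)=\phi_b^{(1-\theta)r}(y)$ and $w(\theta)=\phi_a^{\theta s}(z(\theta))$, where $r,s\ge0$. Then
\begin{align}
w'&=f_a(w)\,\bigl(r\rho(z)-s\bigr),\\
w''&=f_a'(w)f_a(w)\,\bigl(r\rho(z)-s\bigr)^2+r^2f_a(w)\,\rho'(z)f_b(z)\ge0.
\end{align}
Hence $w(\theta)\le\theta w(1)+(1-\theta)w(0)$, which is the case $k=2$.

For $k>2$, induction bounds the composition of the last $k-1$ maps by
$\sum_{i\ge2}\frac{\theta_i}{1-\theta_1}\phi_{a_i}^{(1-\theta_1)s_i}(y)$. Apply the increasing convex map
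$\phi_{a_1}^{\theta_1s_1}$, use Jensen's inequality, and apply the case $k=2$ to each term.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:count}]
It suffices to treat the fractional matching that minimizes $tA+S\log2$. This is a convex quadratic
program with linear constraints. By the Karush--Kuhn--Tucker conditions, there are numbers $z_v\ge0$ with
\begin{equation}
x_{uv}=\frac{\max\{t-z_u-z_v,\,0\}}{2\log2}.
\end{equation}
Delete the edges of weight zero, which can only increase $Z_G(\lambda)$. Order $\set{L}$ by nonincreasing
$z_u$, and apply Lemma~\ref{lem:order} with $w=x$. At {\em every} right vertex we then have
$a_1\ge\dots\ge a_k$. Lemma~\ref{lem:avg}, with $\theta_i=x_{u_iv}$ and $s_i=t/\theta_i$, gives
\begin{equation}
y_v\le(1-x_v)\,t+\sum_{u\in\set{N}(v)}x_{uv}^2\log\bigl(2-e^{-t/x_{uv}}\bigr).
\end{equation}
Summing over $v\in\set{R}$ completes the proof.
\end{IEEEproof}

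\begin{remark}
Let $G$ be bipartite without isolated vertices. Order $\set{L}$ by nonincreasing degree, and take
$w_{uv}=1/d_u$, $\theta_i=1/d_v$ and $s_i=td_v$. The two lemmas then give
\begin{equation}
Z_G(\lambda)\le\prod_{uv}\bigl((1+\lambda)^{d_u}+(1+\lambda)^{d_v}-1\bigr)^{1/(d_ud_v)},
\end{equation}
where the product is over the edges. This is the theorem of \cite{SSSZ19} for bipartite graphs. Its entropy
proof therefore does not need the one-sided regularity assumed in \cite{Sason21,SasonISIT}.
\end{remark}

\section{Lower Bound on the Expected Size}
\label{sec:size}

The constant $\gamma$ comes from the next inequality, which holds with equality for every matching. It can
be read as a sharp relation between the density and the average sensitivity of a monotone 2-CNF formula;
see \cite{SchederT13} for such relations at general width.

\begin{proposition}
\label{prop:edge}
Let $\sigma\eqdef t-\gamma p$. Then $\sigma>0$, and every graph $F$ on $n$ vertices satisfies
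\begin{equation}
\log Z_F(\lambda)-\gamma M_F(\lambda)\le\sigma n.
\end{equation}
\end{proposition}

\begin{IEEEproof}
We first show that
\begin{equation}
\label{eq:scalar}
\sigma\ge t\gamma\,\frac{1-p}{1+p}.
\end{equation}
Put $\ell(z)\eqdef\int_0^1(1-z)^s\,\mathrm{d}s=z/\log\frac1{1-z}$. Then $1/\gamma=2\ell(p^2)/(1+p)$ and
$p/t=\ell(p)$, so \eqref{eq:scalar} is equivalent to $2\ell(p^2)\ge(1+p)\ell(p)+1-p$. For $s\in[0,1]$,
\begin{equation}
2(1+p)^s\ge2+sp\ge1+p+(1-p)^{1-s},
\end{equation}
by $\log(1+p)\ge p/2$ and Bernoulli's inequality. Multiplying by $(1-p)^s$ and integrating proves
\eqref{eq:scalar}.

We now use induction on $n$. Equality holds if $F$ has no edges. Otherwise, take a vertex $v$ of degree
$k\ge1$, and let $a=\Pr[v\in I]$. Put $F_0=F-v$ and $F_1=F_0-\set{N}(v)$. Conditioning on whether $v\in I$
gives
\begin{align}
\log Z_F&=\hb(a)+a\log\lambda+a\log Z_{F_1}+(1-a)\log Z_{F_0},\\
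M_F&=a+aM_{F_1}+(1-a)M_{F_0}.
\end{align}
By the induction hypothesis, it suffices to prove that
\begin{equation}
g(a,k)\eqdef\hb(a)+a(\log\lambda-\gamma)-\sigma(1+ka)\le0.
\end{equation}
Define $a(j)$ by $a(j)/(1-a(j))=\lambda e^{-jt}$. Since $Z_{F_1}\le Z_{F_0}\le e^{kt}Z_{F_1}$, we have
$a=a(j)$ for some real $j\in[0,k]$. Hence $g(a,k)\le g(a(j),\max\{j,1\})$. Also, $a(1)=p/(1+p)$, and direct
substitution gives $g(a(1),1)=0$.

If $j\le1$, then $a(j)\ge a(1)$. On this range,
$\partial_ag(a,1)=jt-\gamma-\sigma\le\gamma(p-1)<0$, so $g(a(j),1)\le0$.

If $j\ge1$, then $a'(j)=-ta(1-a)$ gives
\begin{equation}
\label{eq:deriv}
\frac{\mathrm{d}}{\mathrm{d}j}\,g(a(j),j)=a\,\bigl[t\gamma(1-a)(1-pj)-\sigma\bigr].
\end{equation}
This is negative for $j\ge1/p$. On $[1,1/p]$, the function $(1-a)(1-pj)$ has derivative
$(1-a)\bigl(ta(1-pj)-p\bigr)$, which is nonpositive because $a\le p$ and $t(1-p)\le1$. Its maximum is
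therefore $\frac{1-p}{1+p}$, at $j=1$. By \eqref{eq:scalar}, the derivative in \eqref{eq:deriv} is
nonpositive for all $j\ge1$, so $g(a(j),j)\le0$.
\end{IEEEproof}

To prove Theorem~\ref{th:main}, we reveal a sparse random sample of $I$. Theorem~\ref{th:count} bounds the
entropy of the sample, and Proposition~\ref{prop:edge} handles the graph that remains. The sample acts like
a fingerprint in the container method, and a similar thinning is used in \cite{ChenE22}. The variables
$Y_v$ below are those of the occupancy method \cite{DJPR17}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Suppose that all weights are at most $1/d$. Fix $\delta\in(0,1)$, to be chosen later. The positive
constants $c,C,C_1$ depend only on $\lambda$ and $\delta$. Let $U$ be the set of vertices with no neighbor
in $I$, and define
\begin{equation}
K_v\eqdef|\set{N}(v)\cap I|,\qquad Y_v\eqdef|\set{N}(v)\cap U|,\qquad
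T_v\eqdef\sum_{u\in\set{N}(v)\cap U}x_{uv}.
\end{equation}
Condition on the part of $I$ in the side that contains $v$. This determines $Y_v$ and $T_v$, and makes
$K_v$ binomial with parameters $(Y_v,p)$. Write $M=M_G(\lambda)$ and $q_v=\Pr[v\in U]$. Then
$q_v=\Ex(1-p)^{Y_v}$ and $M=p\sum_vq_v$.

{\em Step 1: $Y_v$ is rarely small and positive.} Let $\psi(y)\eqdef y(1-\delta p)^y$ and
$\Psi\eqdef\sum_v\Ex\,\psi(Y_v)$. Put $\xi_v\eqdef1-T_v-(1-p)^{Y_v}$. Since $2A=2n-\sum_vx_v$,
\begin{equation}
\label{eq:slack}
\sum_v\Ex\,\xi_v=n-\sum_v(1+x_v)q_v=\frac{2\Delta}{p}-\sum_v(1-x_v)(1-q_v)\le\frac{2\Delta}{p}.
\end{equation}
Let $s_v\eqdef\sum_ux_{uv}^2$, so that $s_v\le1/d$ and $\sum_vs_v=2S$. There are three cases.
\begin{itemize}
\item If $Y_v=0$, then $\xi_v=\psi(Y_v)=0$.
\item If $Y_v\ge1$ and $T_v\le p/2$, then $\xi_v\ge p/2$, while $\psi$ is bounded.
\item If $T_v>p/2$, then $Y_v\ge p^2/(4s_v)$ by the Cauchy--Schwarz inequality. As $y^2\psi(y)$ is bounded,
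$\psi(Y_v)=O(s_v^2)=O(s_v/d)$. Moreover, $\xi_v\ge-(1-p)^{Y_v}\ge-\psi(Y_v)$.
\end{itemize}
In all cases $\xi_v\ge c\,\psi(Y_v)-Cs_v/d$. By \eqref{eq:slack},
\begin{equation}
\label{eq:Psi}
0\le\Psi\le C_1\Delta^+,\qquad\text{where}\quad\Delta^+\eqdef\Delta+C_1S/d.
\end{equation}
This proves the first inequality in \eqref{eq:main} for large $d$.

{\em Step 2: a sparse sample leaves about $A$ vertices.} Form $J$ by keeping each vertex of $I$
independently with probability $\delta$. Let $U'$ be the set of vertices with no neighbor in $J$. For
$k>0$ and $y\ge0$, the cases $y\le k$ and $y>k$ show that
\begin{equation}
\label{eq:split}
(1-\delta p)^y\le e^{tk}(1-p)^y+\psi(y)/k.
\end{equation}
In the following sums, $uv$ is an edge with $u\in\set{L}$ and $v\in\set{R}$:
\begin{align}
\Ex\sum_{e\subseteq U'}x_e
&=\sum_{uv}x_{uv}\,\Ex\bigl[(1-\delta)^{K_u+K_v}\bigr]\label{eq:e1}\\
&=\sum_{uv}x_{uv}\,\Ex\bigl[(1-\delta)^{K_u}(1-\delta p)^{Y_v}\bigr]\label{eq:e2}\\
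&\le e^{tk}\sum_{u\in\set{L}}\Ex\bigl[(1-\delta)^{K_u}\,T_u\bigr]+\frac{\Psi}{k}\label{eq:e3}\\
&\le\Bigl(\frac{e^{tk}}{d}+\frac1k\Bigr)\Psi,\label{eq:e4}
\end{align}
where \eqref{eq:e1} holds since $\set{N}(u)$ and $\set{N}(v)$ are disjoint; \eqref{eq:e2} follows by
conditioning on $I\cap\set{R}$, which determines $K_u$; \eqref{eq:e3} uses \eqref{eq:split}, $x_v\le1$ and
$(1-p)^{Y_v}=\Pr[v\in U\,|\,I\cap\set{R}]$; and \eqref{eq:e4} follows by conditioning on $I\cap\set{L}$ and
using $T_u\le Y_u/d$. Take $k=(\log d)/(2t)$. By \eqref{eq:super},
\begin{equation}
\label{eq:Uprime}
\Ex|U'|\le A+\eta\Psi,\qquad\eta\eqdef\frac1{\sqrt d}+\frac{2t}{\log d}.
\end{equation}

{\em Step 3: splitting the entropy.} Let $\lambda_1\eqdef(1-\delta)\lambda$, and let
$p_1,t_1,\gamma_1,\sigma_1$ be the corresponding parameters. Let $F$ be the subgraph induced by
$U'\setminus J$. Given $J$, the set $I\setminus J$ follows the hard-core model on $F$ with fugacity
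$\lambda_1$. The probability of the observed value of $J$ is
$(\delta\lambda)^{|J|}Z_F(\lambda_1)/Z_G(\lambda)$. Taking logarithms and expectations gives
\begin{equation}
\label{eq:identity}
\log Z_G(\lambda)=\Ent(J)+\delta M\log(\delta\lambda)+\Ex\log Z_F(\lambda_1).
\end{equation}
Put $\mu\eqdef\delta\lambda/(1+\lambda_1)$, so that $\log(1+\mu)=t-t_1$. Then
\begin{align}
\Ent(J)+\delta M\log(\delta\lambda)&\le(t-t_1)A+S\log2+\delta t_1M,\label{eq:f1}\\
\Ex\log Z_F(\lambda_1)&\le\sigma_1(A+\eta\Psi-\delta M)+\gamma_1(1-\delta)M,\label{eq:f2}
\end{align}
where \eqref{eq:f1} holds by \eqref{eq:gibbs} and Theorem~\ref{th:count} at fugacity $\mu$, and
\eqref{eq:f2} holds by Proposition~\ref{prop:edge} and \eqref{eq:Uprime}. Let
$\gamma'\eqdef\gamma_1p_1/p$. Since $1-\delta+\delta p_1=p_1/p$, the total coefficient of $M$ in
\eqref{eq:f1} and \eqref{eq:f2} is $\gamma'$. That of $A$ is $t-\gamma'p$. Hence \eqref{eq:identity} and
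\eqref{eq:Psi} give
\begin{equation}
\Phi+\gamma'\Delta\le S\log2+t\eta C_1\Delta^+.
\end{equation}
Choose $\delta$ so that $|\gamma'-\gamma|\le\varepsilon/2$, and then $d$ so large that
$t\eta C_1\le\varepsilon/2$ and $\gamma'C_1/d\le\varepsilon$. As $\Delta^+\ge0$, we get
$\Phi+(\gamma-\varepsilon)\Delta^+\le(\log2+\varepsilon)S$. This implies \eqref{eq:main}, because
$\Delta\le\Delta^+$. Inequality \eqref{eq:lower} follows from $\Phi\ge0$. All the choices can be made
uniformly for $\lambda$ in a compact subset of $(0,\infty)$.
\end{IEEEproof}

\section{Extremal Graphs and the Distribution of the Size}
\label{sec:extremal}

Here $\lambda$ is fixed and $d\to\infty$. As in hardness reductions for the hard-core model \cite{Sly10},
we use bipartite blocks with two phases. We arrange that many blocks can choose their phases freely, but
only while a large matching is active. Each free block gains $\log2$ in $\Phi$. The matching spends this
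gain at the rate that is optimal in Proposition~\ref{prop:edge}.

\subsection{Construction}

Let $b\eqdef\lfloor d^{1/4}\rfloor$ and $m\eqdef b^2$. Choose integers $1\le q\le\exp(d^{1/10})$ and
$r_1,\dots,r_q\in[0,m]$. A {\em block} is a copy of $K_{d,d}$. For each $i\le q$, {\em stage} $i$ consists
of blocks $\mathsf{B}_i,\mathsf{T}_i$ and $\mathsf{C}_{i,1},\dots,\mathsf{C}_{i,b}$. Thus each side has
$N=qd(b+2)$ vertices.

A {\em link} $\mathsf{P}\to\mathsf{P}'$ is a set of edges between left vertices of $\mathsf{P}$ and right
vertices of $\mathsf{P}'$. A {\em strong} link is a matching with $m$ edges. Add the following
vertex-disjoint links, with every star centered at a left vertex:
\begin{enumerate}
\item strong links $\mathsf{B}_i\to\mathsf{C}_{i,l}$ and $\mathsf{C}_{i,l}\to\mathsf{T}_i$, for all $i$ and $l$;
\item a link $\mathsf{T}_i\to\mathsf{B}_i$, made of a matching with $r_i$ edges and a disjoint star with
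$bm-r_i$ edges;
\item for $i<q$, strong links $\mathsf{B}_i\to\mathsf{B}_{i+1}$, $\mathsf{B}_{i+1}\to\mathsf{B}_i$ and
$\mathsf{T}_{i+1}\to\mathsf{T}_i$, and a star $\mathsf{T}_i\to\mathsf{T}_{i+1}$ with $m$ edges.
\end{enumerate}
Each block has equally many outgoing and incoming link edges, and at most $k_0\eqdef(b+2)m=O(d/b)$ of each.
Pair the outgoing edges with the incoming ones. For each pair, delete the block edge that joins their
endpoints in the block. The right endpoints are distinct, so the deleted edges are distinct. The resulting
graph $G$ is bipartite and $d$-regular.

On each side of each block, designate $k_0$ vertices as {\em ports}, including all endpoints of links. The
others are {\em core} vertices. Each side of $G$ has $N_0\eqdef q(b+2)(d-k_0)$ core vertices, and
$N-N_0=O(N/b)$. Finally, put
\begin{equation}
\nu\eqdef\log\frac1{1-p^2},\qquad
W_j\eqdef\bigl(2^b(1-p)\bigr)^j\,e^{-\nu(r_1+\dots+r_j)},\qquad
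\kappa\eqdef\frac{b\log2-t}{\gamma}+p.
\end{equation}
Note that $W_0=1$ and $q\kappa=(1+o(1))\,\omega$.

\begin{lemma}
\label{lem:model}
Suppose that $|\log W_j|\le b$ for all $j$. Let $V_0=2$, $V_q=W_q$, and $V_j=(1-p)W_j$ for $0<j<q$. Then
\begin{equation}
\Phi=\log(V_0+\dots+V_q)+o(1).
\end{equation}
Moreover, the law of $|I|$ is within total variation distance $e^{-\Omega(m)}$ of the law of a sum
$X+\xi$ with values in $[0,N]$. Here $X$ is binomial with parameters $(N_0,p)$ and is independent of a pair
$(\mathsf{j},\xi)$ such that $\Pr[\mathsf{j}=j]$ is proportional to $V_j$, and
\begin{equation}
\label{eq:moments}
\Ex[\xi\,|\,\mathsf{j}=j]=p(N-N_0)-j\kappa+\frac{\log W_j}{\gamma}+O(1),\qquad
\operatorname{Var}(\xi\,|\,\mathsf{j}=j)=O(N/b).
\end{equation}
\end{lemma}

\begin{IEEEproof}
A {\em state} $\tau$ assigns a sign to each block. Let $F_\tau$ be the subgraph induced by the left sides
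of the positive blocks and the right sides of the negative blocks. It has $N$ vertices. Its edges are those
of the {\em active} links, namely the links from a positive block to a negative block.

{\em Reduction to states.} An independent set that contains a core vertex of every block lies in exactly
one $F_\tau$. In the hard-core model on $F_\tau$, a given block has no occupied core vertex with
probability $(1-p)^{d-k_0}$. On $G$, this probability is at most $(1-p)^{d-3k_0}$. Indeed, if $Z'$ is the
partition function of $G$ with the block removed, then such sets have weight at most
$(1+\lambda)^{2k_0}Z'$, whereas $Z_G\ge(1+\lambda)^{d-k_0}Z'$. There are $e^{o(d)}$ blocks. Up to errors
$e^{-\Omega(d)}$, relative in the first case and in total variation in the second, $Z_G$ thus equals
$\sum_\tau Z_{F_\tau}$, and $I$ follows the corresponding mixture of the models on the graphs $F_\tau$.

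Call $e^{-tN}Z_{F_\tau}$ the {\em weight} of $\tau$. It is a product over the components of the active
links. A single edge contributes $1-p^2=e^{-\nu}$. A star with $k\ge m$ edges contributes
$1-p+p(1-p)^k$, which is $1-p$ up to a relative error $e^{-\Omega(m)}$. These errors remain
$e^{-\Omega(m)}$ after multiplication over all stages, since $\log q\le b$.

Call stage $i$ {\em open} if $\mathsf{T}_i$ is positive and $\mathsf{B}_i$ is negative. In an open stage,
the link $\mathsf{T}_i\to\mathsf{B}_i$ is active, and no strong link inside the stage is active. Summing
over the $2^b$ choices of signs of its blocks $\mathsf{C}_{i,l}$ gives the factor $W_i/W_{i-1}$, up to the
error just described.

{\em States with $k\ge1$ active strong links.} Specify these links, the signs of $\mathsf{B}_1$ and
$\mathsf{T}_1$, and the places where the sequence $(\mathsf{T}_i)$ changes from positive to negative. Every
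change in the opposite direction activates a strong link, so there are at most $k+1$ such places. Hence
there are $e^{O(bk)}$ specifications. Each determines all signs, except those of the blocks
$\mathsf{C}_{i,l}$ in open stages. The open stages form $O(k)$ intervals, and each interval contributes a
factor $O(e^{2b})$ by the assumption on $W_j$. The active strong links contribute $e^{-\nu mk}$. The total
weight of these states is therefore at most
\begin{equation}
\sum_{k\ge1}e^{O(bk)-\nu mk}=e^{-\Omega(m)}.
\end{equation}

{\em The remaining states.} If no strong link is active, then all $\mathsf{B}_i$ have the same sign. If
they are positive, then all blocks are positive, and we say that the state has type $0$. If they are
negative, then for some $j\in\{0,\dots,q\}$ the first $j$ stages are open and all later blocks are
negative; we say that the state has type $j$. The star $\mathsf{T}_j\to\mathsf{T}_{j+1}$ is active when
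$0<j<q$. So the states of type $j$ have total weight $V_j$, up to a relative error $e^{-\Omega(m)}$.

Let $\mathsf{j}$ be the type, and let $X$ and $\xi$ count the occupied core vertices and ports. The core
vertices are isolated in $F_\tau$, which gives the law and the independence of $X$. In type $j$, the ports
span $r_1+\dots+r_j$ single edges, $j$ or $j+1$ large stars, and isolated vertices. Compared with isolated
vertices, a single edge lowers the expected size by $2p-\frac{2p}{1+p}=\nu/\gamma$. The center of a large
star is occupied with probability $e^{-\Omega(m)}$. Such a star therefore lowers the expected size by
$p$, up to an error $e^{-\Omega(m)}$, and its variance is at most linear in its size. Since
$\nu(r_1+\dots+r_j)=j(b\log2-t)-\log W_j$, we obtain \eqref{eq:moments}.
\end{IEEEproof}

\subsection{The Triangle}

\begin{IEEEproof}[Proof of Theorem~\ref{th:triangle}]
By Theorem~\ref{th:main} and $\Phi\ge0$, all pairs lie within $o(1)$ of the triangle.

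Conversely, take $q=1$ and $r_1=\lfloor\theta b\log2/\nu\rfloor$, with $\theta\in(0,2]$ fixed. Then $S=b+2$
and $\log W_1=(1-\theta)b\log2+O(1)$, so Lemma~\ref{lem:model} applies. If $\theta<1$, then
$\mathsf{j}=1$ with probability $1-e^{-\Omega(b)}$, and
\begin{equation}
\Phi=(1-\theta)\,b\log2+O(1),\qquad\Delta=\frac{\theta b\log2}{\gamma}+O(1).
\end{equation}
As $\theta$ ranges over $(0,1)$, the limits of $(\Phi/S,\Delta/S)$ fill the interior of the side
$y+\gamma z=\log2$. If $\theta=2$, then $\mathsf{j}=0$ with probability $1-e^{-\Omega(b)}$, and the limit is
the origin. The quantities $\Phi,\Delta,S$ are additive over disjoint unions, so convex combinations of
these points are approached as well. They are dense in the triangle.
\end{IEEEproof}

\begin{remark}
The theorem also determines how much one side of $I$ can reveal about the other. We have
$\Ent(I)=\log Z_G-M_G\log\lambda$, and the two conditional entropies of one side given the other sum to
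$\hb(p)M_G/p$. The mutual information between $I\cap\set{L}$ and $I\cap\set{R}$ is therefore
$\Phi+(t/p)\Delta$. Since $t/p>\gamma$, its maximum is asymptotically attained at the vertex
$(0,\gamma^{-1}\log 2)$. For $\lambda=1$ and $d\to\infty$, the maximum tends to
$2/(3\log_2\frac43)=1.606\ldots$ bits per $2d$ vertices, whereas $K_{d,d}$ gives one bit.
\end{remark}

\subsection{Limit Laws and Entropy}

\begin{IEEEproof}[Proof of Theorem~\ref{th:laws}]
{\em Upper bounds.} Fix $\varepsilon>0$, and let
$\set{W}\eqdef[\,pN-(1+\varepsilon)\omega,\ pN+\varepsilon\omega\,]$. The function
$r\mapsto\lambda e^r/(1+\lambda e^r)$ has derivative at most $\frac14$. By the uniformity in
Theorem~\ref{th:main}, for large $d$ and all $|r|\le N^{-1/2}$, the value $M_G(\lambda e^r)$ is within
$N|r|/4$ of $\set{W}$. We also have
\begin{equation}
\log\Ex\,e^{s|I|}=\int_0^sM_G(\lambda e^r)\,\mathrm{d}r.
\end{equation}
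Let $D$ be the distance from $|I|$ to $\set{W}$. Taking $s=\pm N^{-1/2}$ gives
$\Ex\,e^{D/\sqrt N}\le1+2e^{1/8}$, and so $\Ex D\le2\sqrt N=o(\omega)$. As $\varepsilon$ is arbitrary, every
limit law is supported on $[0,1]$.

Now compare the law of $|I|$ with the PMF on the integers that is proportional to
$\exp(-\operatorname{dist}(k,\set{W})/(\varepsilon\omega))$. The nonnegativity of relative entropy gives
\begin{equation}
\Ent(|I|)\le\frac{\Ex D}{\varepsilon\omega}+\log\bigl((1+4\varepsilon)\omega+3\bigr).
\end{equation}
Hence $\Ent(|I|)\le\log\omega+o(1)$.

{\em Prescribing the law.} Use the construction with $d\le q\le\exp(d^{1/10})$, which gives a large
sequence. Let $g:[0,1]\to(0,1-p^2]$ be continuous. Fix an integer $h$ with $(1-p^2)^h\le\min g$. For each
$j\ge1$, one integer value of $r_1+\dots+r_j$ puts $W_j$ in $(1-p^2,1]$. Choose this value if
$\sum_{1\le i<j}\bigl(W_i-g(i/q)\bigr)\le0$, and choose this value plus $h$ otherwise. In the first case
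$g(j/q)\le W_j\le1$, and in the second case $W_j\le g(j/q)$. By induction,
\begin{equation}
\label{eq:track}
\Bigl|\sum_{i=1}^j\bigl(W_i-g(i/q)\bigr)\Bigr|\le1\qquad\text{for all }j\le q.
\end{equation}
Moreover, $\log W_j=O(1)$ and $r_j=b\log2/\nu+O(1)\in[0,m]$, so Lemma~\ref{lem:model} applies.

By \eqref{eq:track}, $\mathsf{j}/q$ converges in law to the density proportional to $g$. By
\eqref{eq:moments},
\begin{equation}
\Ex\,\bigl|pN-X-\xi-\mathsf{j}\kappa\bigr|=O(\sqrt N)=o(\omega).
\end{equation}
Since $q\kappa=(1+o(1))\omega$, the variable $(pN-|I|)/\omega$ has the same limit. Positive continuous
densities are weakly dense among the probability measures on $[0,1]$, so a diagonal argument completes the
proof of the first part.

{\em Attaining the entropy bound.} Take $g$ constant. By \eqref{eq:track}, the distribution function of
$\mathsf{j}/q$ is within $O(1/q)$ of the uniform one. The quantile coupling thus gives a variable $u$,
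uniform on $\{0,\dots,\lfloor q\kappa\rfloor\}$, with $|u-\mathsf{j}\kappa|=O(b)$ and with $(u,\xi)$
independent of $X$. Put $n_1\eqdef\lfloor p(N-N_0)\rfloor$. By \eqref{eq:moments},
\begin{equation}
\Ex\,|\xi-(n_1-u)|=O\bigl(\sqrt{N/b}\bigr).
\end{equation}
The PMF of $X$ is unimodal with maximum $O(N^{-1/2})$. Shifting $X$ by an integer $k$ therefore changes its
law by $O(|k|/\sqrt N)$ in total variation. Hence $|I|$ is within total variation distance $O(b^{-1/2})$ of
$X+n_1-u$. Both variables lie in a set of $O(N)$ integers. By Fano's inequality, their entropies differ by
$O(b^{-1/2}\log N)$, which is $o(1)$ because $\log N=O(d^{1/10})$. Finally, by independence,
\begin{equation}
\Ent(X+n_1-u)\ge\Ent(u)=\log\omega+o(1).
\end{equation}
For $q=\lfloor\exp(d^{1/10})\rfloor$, we have $\log\omega=(1-o(1))\log N$.
\end{IEEEproof}

\subsection{Outlook}

The sharpness results concern fixed $\lambda$ and $d\to\infty$. They do not identify the minimizers for a
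fixed degree, and they do not cover fugacities that vanish with $d$. Proposition~\ref{prop:edge} holds for
all graphs, and so does Theorem~\ref{th:count}, by Zhao's inequality
$Z_G(\lambda)^2\le Z_{G\times K_2}(\lambda)$ \cite{Zhao10}. Steps~1 and~2 in the proof of
Theorem~\ref{th:main} use bipartiteness, and we do not know whether \eqref{eq:main} holds without it.

\end{document}
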